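# On the moments of the maximum projection depth estimator at heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** When the observations have tails of index $\nu$, the univariate median has about $\nu n/2$ finite moments, that is, $\nu$ for each point needed to break it down. The maximum projection depth estimator also has a breakdown point near $1/2$, but it does not follow this rule. For densities comparable to $(1+\|x\|)^{-d-\nu}$ in any fixed dimension $d\ge2$, we show that its tail index is $\frac n2\min\{\nu,\frac{\nu+1}2,2\}+O(1)$. The breakdown point thus predicts the leading term only for $\nu\le1$, and this term stops growing at $\nu=3$. For $d\ge3$, the ordinary median absolute deviation as scale, and all sufficiently large $n$, we determine the index exactly. At the Cauchy model it is then $(n+d)/2$. The results cover both the projection median and the efficient estimator of Zuo and Lai.

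**Keywords:** projection depth, maximum depth estimator, tail behavior, moments, breakdown point, multivariate $t$ distribution

## 1 Introduction

A robust estimator can have many moments even when the observations have none. The univariate median is large only if half of the sample is large. Hence, if $P(|X|>t)$ decays like $t^{-\nu}$, the tail of the median decays like $t^{-\nu\lceil n/2\rceil}$. Jurečková [1] proposed the ratio of the two exponents as a finite sample measure of performance. He, Jurečková, Koenker and Portnoy [2] showed that for monotone location estimators this ratio is at least the number of points needed for breakdown. Zuo [3] extended the measure to several dimensions and treated monotone and halfspace depth based estimators.

The maximum projection depth estimator belongs to neither class. It was suggested by Tyler [4] and studied by Adrover and Yohai [5] and Zuo [6]. Zuo and Lai [7] made it highly efficient by using a depth weighted mean in each projection. They simulated its mean squared error at the $t_3$ and Cauchy models and reported a finite covariance matrix at the latter. To our knowledge this has not been proved. Limit theorems do not control moments. The deviation bounds of Depersin and Lecué [8] hold down to probabilities exponentially small in $n$, and so do not reach the extreme tail at a fixed $n$.

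How many moments, then, does this estimator have at the $t$ models, and does its breakdown point predict the number?

This paper shows that the prediction is correct to first order exactly when $\nu\le1$. For lighter tails, the likeliest cause of a large estimate is that two or three half samples lie close to hyperplanes that meet far away. That flat half samples draw the estimator to their intersection is known: it is used in the breakdown argument of [7] and in a bivariate example of Rousseeuw [9]. Our contribution is to find the most probable such configurations and to prove that no others are more probable. For $1<\nu<3$ they are unexpected. An estimate at distance $t$ is produced by half of the sample moving only to distance $\sqrt t$.

Section 2 defines the estimator and its tail index. Section 3 gives the main results, and Section 4 relates them to moments and breakdown. Section 5 contains concluding remarks. Proofs are in the Appendix.

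## 2 The maximum depth estimator and its tail index

### 2.1 Outlyingness and the estimator

Let $X^n=\{X_1,\dots,X_n\}$ be a sample in $\mathbb R^d$, $d\ge2$. For an integer $k\ge1$ put
$$h=\lfloor (n+k+1)/2\rfloor,\qquad s=n-h,\qquad q=h-s,\qquad m=h-d .$$
Then $q\in\{k,k+1\}$ and $n=2s+q$. We assume throughout that $s\ge 2d+2$.

The scale $\mathrm{MAD}_k$ is the average of the $\lfloor (n+k)/2\rfloor$th and $h$th smallest absolute deviations from the median. The ordinary MAD is $\mathrm{MAD}_1$. For a univariate location estimator $\mu$, define
$$O(x)=\sup_{\|u\|=1}\frac{u'x-\mu(u'X^n)}{\mathrm{MAD}_k(u'X^n)} .$$
The estimator $T_n$ is any measurable maximizer of the projection depth $1/(1+O(x))$. Since $O$ is convex, the average of the maximizers is one.

**Assumption A1.** $\mu$ is affine equivariant, and $|\mu(y)-\mathrm{Med}(y)|\le C\,\mathrm{MAD}_k(y)$ for some $C$ and all $y\in\mathbb R^n$.

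The median satisfies A1. So does the weighted mean of [7], whose weights are $W_i=W(1/(1+|y_i-\mathrm{Med}|/\mathrm{MAD}))$, with $W$ continuous, $0\le W(r)\le Cr$, and $W>0$ on $[1/2,1]$. Indeed $W_i|y_i-\mathrm{Med}|\le C\,\mathrm{MAD}$, and at least one weight is bounded away from zero.

### 2.2 The model and the tail index

**Assumption A2.** The $X_i$ are independent with a common density $p$. For some $\nu>0$, the function $p(x)(1+\|x\|)^{d+\nu}$ is bounded away from $0$ and $\infty$.

Every nondegenerate multivariate $t_\nu$ law satisfies A2. No symmetry is required. The *tail index* of the estimator is
$$\kappa_n=\sup\{a\ge0:\ E\|T_n\|^a<\infty\}.$$

## 3 Tail behavior of the maximum depth estimator

### 3.1 Preliminary lemmas

The lemmas hold almost surely under A1 and A2. For a set $S$ of $h$ indices, let $\mathcal P_S$ be the polytope of affine functions $f$ with $|f(X_i)|\le1$ for all $i\in S$. Let $\mathcal G$ be the set of vertices of all these polytopes. Each $f\in\mathcal G$ interpolates the values $\pm1$ at $d+1$ sample points, which we call its *defining points*. Put
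$$N(x)=\max_{f\in\mathcal G}|f(x)|,\qquad N_*=\min_xN(x)\ge1 .$$

Write $\|x\|_+=\max(1,\|x\|)$ and rank the sample by increasing norm. Let $R$ and $D$ be the values of $\|X_i\|_+$ at ranks $h$ and $m+1$, respectively.

**Lemma 1.** *There is a constant $K$, not depending on the data, such that $N(T_n)\le KN_*$. Consequently $\|T_n\|\le KN_*R$.*

This is the only property of $T_n$ that we use. The next lemma describes samples with large $N_*$.

**Lemma 2.** *Suppose $N_*\ge8$. There are $h$-sets $S_j$ and functions $f_j\in\mathcal G\cap\mathcal P_{S_j}$, $0\le j\le d$, an orthonormal basis $u_1,\dots,u_d$, and numbers $\beta_1\ge\dots\ge\beta_d\ge1/\max_i\|X_i\|$ with the following properties. Write $f_0(x)=N_0(1+\xi'x)$ and $H=1/\|\xi\|$.*

(i) *$N_0\ge N_*$, and for $j\ge1$,*
$$f_j(x)=\alpha_jf_0(x)+\sum_{1\le l<j}c_{jl}u_l'x+\beta_ju_j'x,\qquad |\alpha_j|\le1,\quad |c_{jl}|\le\beta_l .$$

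(ii) *$|u_j'\xi|\le\beta_j/N_*$. Hence $\beta_1\ge N_*/(\sqrt d\,H)$.*

(iii) *$\|X_i\|\ge H/2$ for $i\in S_0$, and $H\le2R$.*

(iv) *$|S_0\cap S_1|\ge q$, and $\|X_i\|\ge N_*/(2d\beta_2)$ for $i\in S_0\cap S_1$.*

The bound $\|T_n\|\le KN_*R$ can be improved by replacing $R$ with $D$, unless the outer points are nearly coplanar with the origin.

**Lemma 3.** *Suppose $\|T_n\|>t$, and let $\varphi=\max\{1,t/(KN_*D)\}$. Then $\varphi\le R/D$, and some unit vector $e$ satisfies $|e'X_i|\le d\|X_i\|/\varphi$ for all points of rank at least $h$.*

The last lemma gives a sufficient condition for a large estimate.

**Lemma 4.** *Suppose $N(y)\le C_0/\epsilon$ for some $y$. Let $\psi_1,\dots,\psi_r$, $r\le3$, be affine functions with sum $1-b'x$, each at most $\eta\epsilon$ in absolute value at $h$ sample points. If $\eta\le1/(6KC_0)$, then $b'T_n\ge1/2$.*

### 3.2 The leading term and the exact index

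Let
$$\gamma(\nu)=\min\Big\{\nu,\ \frac{\nu+1}2,\ 2\Big\}.$$

**Theorem 1.** *Under Assumptions A1 and A2, for $d\ge2$, $k\ge1$ and $s\ge2d+2$,*
$$\gamma(\nu)(s-2d-1)\le\kappa_n\le\gamma(\nu)s+C(d,k,\nu).$$
*In particular, $\kappa_n=\gamma(\nu)n/2+O(1)$ as $n\to\infty$ with $d,k,\nu$ fixed.*

For $d\ge3$ and $q<d$ the bounded term can be identified. The ordinary MAD has $q\le2$ and is therefore covered.

**Theorem 2.** *Under Assumptions A1 and A2, let $d\ge3$ and $q\le d-1$. There is $n_0=n_0(d,\nu)$ such that for $n\ge n_0$,*
$$\kappa_n=\min\Big\{\nu(s+d),\ \ \frac{\nu(s+d)+h}2,\ \ n-d-1+\nu q\Big\}.\tag{1}$$
*More precisely, there are $c,C>0$ such that, for all large $t$,*
$$ct^{-\kappa_n}\le P(\|T_n\|>t)\le t^{-\kappa_n}(\log t)^C .$$
*Thus $E\|T_n\|^a<\infty$, for $a>0$, if and only if $a<\kappa_n$.*

The entries of (1) come from three ways of moving the estimate to distance $t$.

(A) A group of $s+d$ points moves to distance $t$.

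(B) A group of $s+d$ points moves to distance $\sqrt t$, and $h$ of them lie near a hyperplane. On this scale the other points act as a single point of high multiplicity. Two further hyperplanes through that point then collect $h$ observations each at little cost, and the three hyperplanes meet at distance $t$.

(C) Two groups of $s$ points stay bounded but lie near two almost parallel hyperplanes. The remaining $q$ points sit on the distant intersection.

The main work is to exclude all other configurations. We approximate the functions of Lemma 2 by nets and expose the data one coordinate at a time. Departures from the three patterns enlarge the nets by a fixed power of the size of the departure. They reduce the probability by a power proportional to $n$.

**Remark 1.** (i) Neither theorem depends on the choice of $\mu$ within A1. The weighted mean of [7] improves efficiency but leaves the index (1) unchanged. (ii) Both theorems hold for any estimator whose depth is at least a fixed fraction of the maximum, since Lemma 1 does.

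## 4 Moments and breakdown robustness

Theorem 1 confirms the finite covariance reported in [7]. At the Cauchy model $\kappa_n\ge s-2d-1$, so the covariance matrix exists whenever $s\ge2d+4$. With $n=50$, the ordinary MAD and $d\le4$, all moments of order below $15$ are finite.

The ratio $\kappa_n/\nu$ corresponds to the tail performance of [1–3]. By Theorem 1,
$$\lim_{n\to\infty}\frac{\kappa_n}{\nu n}=\min\Big\{\frac12,\ \frac{\nu+1}{4\nu},\ \frac1\nu\Big\}.$$
This equals the limiting breakdown point $1/2$ only for $\nu\le1$. It is $1/3$ at $t_3$ and tends to zero as $\nu\to\infty$.

Table 1 compares (1) with the index of the coordinate-wise median. For $\nu\le1$ the maximum depth estimator has strictly more moments. For each $\nu>1$ it has fewer, by an amount proportional to $n$.

**Table 1** Tail indices for $d\ge3$, the ordinary MAD, and sufficiently large odd $n$

| Model | $T_n$ | Coordinate-wise median |
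|---|---|---|
| $t_\nu$, $\nu<1$ | $\nu(n+2d-1)/2$ | $\nu(n+1)/2$ |
| Cauchy | $(n+d)/2$ | $(n+1)/2$ |
| $t_2$ | $(3n+4d-1)/4$ | $n+1$ |
| $t_\nu$, $\nu\ge3$ | $n-d-1+\nu$ | $\nu(n+1)/2$ |

## 5 Concluding remarks

The breakdown point counts how many observations must be moved while the others are held fixed. In a random sample the others can also fall into special position. For the maximum depth estimator this second effect dominates as soon as $\nu>1$. The events involved are rare, and our results concern $t\to\infty$ at fixed $n$, so they do not conflict with the high efficiencies found in [7].

Theorem 2 does not cover $d=2$ or $q\ge d$. There we claim only Theorem 1. The threshold $n_0$ produced by the proof is large, and we do not assert (1) at sample sizes such as $50$. We have also not determined whether a logarithmic factor is present in the tail.

## Appendix

Constants $c,C$ may depend on $n,d,k,\mu$ and $p$, but not on $t$ or the data.

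**Proof of Lemma 1.** Suppose $h$ entries of $y\in\mathbb R^n$ lie in $[-1,1]$. Since $h>n/2$, so does the median. Hence $\mathrm{MAD}_k(y)\le2$ and $|\mu(y)|\le C$. Taking $y=(f(X_i))_i$ and using equivariance gives $N(x)\le C(1+O(x))$.

Conversely, $h$ entries of any $y$ lie within $2\,\mathrm{MAD}_k(y)$ of the median, and hence within $C\,\mathrm{MAD}_k(y)$ of $\mu(y)$. So the function $x\mapsto(u'x-\mu(u'X^n))/(C\,\mathrm{MAD}_k(u'X^n))$ belongs to some $\mathcal P_S$. This gives $1+O(x)\le CN(x)$, and the first assertion follows. For the second, $u'x/R$ belongs to some $\mathcal P_S$ for every unit vector $u$. ∎

**Proof of Lemma 2.** Choose $f_0\in\mathcal G$ maximizing $f(0)$, so that $N_0=N(0)\ge N_*$. Every affine $f$ can be written as
$$f(x)=(f(0)/N_0)f_0(x)+b_f'x .$$
Successively choose $f_j\in\mathcal G$ to maximize the distance $\beta_j$ of $b_f$ from the span of $b_{f_1},\dots,b_{f_{j-1}}$. Let $(u_j)$ be the Gram–Schmidt basis. The $\beta_j$ are nonincreasing, and
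$$|u_j'b_f|\le\beta_j\quad\text{for all } f\in\mathrm{conv}\,\mathcal G .\tag{2}$$
This gives (i). Applied to $f=u_j'x/\max_i\|X_i\|$, it gives the lower bound on $\beta_j$.

By linear programming duality, $N_*=\max_{f\in\mathrm{conv}\,\mathcal G}\inf_xf(x)$. So the constant function $N_*$ lies in $\mathrm{conv}\,\mathcal G$. Its vector $b_f$ is $-N_*\xi$, and (2) gives (ii).

On $S_0$ we have $|\xi'X_i|\ge7/8$. Moreover $S_0$ contains a point of rank at most $h$. This proves (iii).

Finally, $|S_0\cap S_1|\ge2h-n=q$, and $\beta_1|u_1'X_i|\le2$ on this set. By (ii), $7/8\le(2+d\beta_2\|X_i\|)/N_*$, which proves (iv). ∎

**Proof of Lemma 3.** Lemma 1 gives $\varphi\le R/D$. Assume $\varphi>1$, and let $v_i=X_i/\|X_i\|$ for the points of rank above $m+1$. For a set $J$ of $d-1$ such points, let $e_J$ be a unit normal to their linear span, and let $V_J$ be the volume of the parallelepiped spanned by $(v_i)_{i\in J}$.

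The function $e_J'x/D$ is bounded by $1$ on $J$ and on the $m+1$ points of lowest rank. These are $h$ points in all, so
$$|e_J'T_n|\le KN_*D\le\|T_n\|/\varphi .$$
Choose $J$ maximizing $V_J$, and let $i\notin J$. Write $T_n=\sum_{l\in J\cup\{i\}}a_lv_l$. Some $l$ has $|a_l|\ge\|T_n\|/d$. With $J'=(J\cup\{i\})\setminus\{l\}$, we obtain $|e_{J'}'v_l|\le d/\varphi$. Computing the determinant of these $d$ vectors in two ways gives $V_J|e_J'v_i|=V_{J'}|e_{J'}'v_l|$. Hence $|e_J'v_i|\le d/\varphi$. ∎

**Proof of Lemma 4.** Each $|\psi_j(T_n)|$ is at most $\eta\epsilon N(T_n)\le\eta KC_0\le1/6$. Summing gives $|1-b'T_n|\le1/2$. ∎

**Two conventions.** For upper bounds on probabilities we use homogeneous coordinates. Given $M\in[1,\infty]$ and independent $v_i$ uniform on $[1,2]$, put
$$w_i=v_i\min(1,M/\|X_i\|),\qquad G_i=w_iX_i .$$
The Jacobian is $w^{d+1}/v$, and $w+\|G\|\ge1$. So $(w_i,G_i)$ has density at most
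$$Cw^{\nu-1}(1+\|G\|)^{-d-\nu},\qquad 0<w\le2,\quad \|G\|\le2M .\tag{3}$$
If $M=\infty$, then $w\in[1,2]$. The inequality $|a+b'X_i|\le1$ implies $|aw_i+b'G_i|\le2$.

For lower bounds we assign each point a region and minorize its law by a multiple of the uniform law there. "Conditional probability" refers to these uniform laws. The constants $c_0,C_0$ do not depend on $\eta$. We choose $\eta$ small after them, and then take $t$ large. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$.

**Proof of Theorem 1.** *The lower bound on $\kappa_n$.* Fix $N_*$ and $R$ up to factors of two, and denote their dyadic lower values by $N$ and $R$. We claim that this event has probability at most
$$CR^{-\nu(s+1)}\big[N^{-1}\min(1,R/N)\big]^{h-2d-2}.\tag{4}$$

Use the product measure (3) with $M=\infty$. There are $s+1$ points with $\|G_i\|_+\ge R$. For one point this condition has mass at most $CR^{-\nu}$. Its intersection with a slab of width $\omega$ has mass at most $C\omega R^{-\nu}$, and the slab alone has mass at most $C\omega$. The first of these bounds proves (4) for $N<8$.

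For $N\ge8$, take a union bound over the index sets and signs in Lemma 2, and condition on the defining points of $f_0$ and $f_1$. Each other point contributes the following additional factor.

- A point in $S_0$ contributes $C/N$, by integrating over $w_i$.
- A point in $S_0\cap S_1$ also satisfies $\beta_1|u_1'G_i|\le4$. This contributes a further $C/\beta_1\le CR/N$.
- For a point in $S_1\setminus S_0$, write $f_1=a+b'x$, so that $b=a\xi+\beta_1u_1$. By Lemma 2(ii), either $|a|\ge N/(2\sqrt d)$ or $\|b\|\ge\beta_1/2$. Integrating over $w_i$ or $G_i$, respectively, gives $CR/N$.

When $R>N$ we ignore the constraints from $f_1$. This proves (4).

Next, $R^{-\nu}N^{-1}\min(1,R/N)\le(NR)^{-\gamma(\nu)}$. Indeed, after taking logarithms it suffices to check the three rays $N=1$, $N=R$ and $R=1$. By Lemma 1, $\|T_n\|>t$ requires $NR\ge ct$. Summing (4) over such dyadic pairs gives
$$P(\|T_n\|>t)\le Ct^{-\gamma(\nu)(s-2d-1)}\log t .$$

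*The upper bound on $\kappa_n$.* Let $1\le L\le t/10$, $\epsilon=L/t$ and $y=t\mathbf e_d$. Put
$$\psi_1=x_1/L,\qquad \psi_2=1-x_1/L-x_d/t .$$
Split the indices into two groups $A_1,A_2$ of size $s$ and a set $Q$ of size $q$. Require $|\psi_j|\le\eta\epsilon$ on $A_j$. All points of $A_2$ and $2d$ points of $A_1$ are *spread*, meaning that $(x_2,\dots,x_d)$ ranges over $[0,L]^{d-1}$. The other points of $A_1$ lie in $[-1,1]\times[0,1]^{d-1}$. The points of $Q$ lie within $t^{-d-1}$ of $y$. The total minorizing mass is at least
$$ct^{-C(d,k,\nu)}\big[L^{-\nu}(L/t)\min(1,L^2/t)\big]^s .\tag{5}$$

With conditional probability at least $3/4$, any $d$ spread points of one group project to a simplex of volume at least $c_0L^{d-1}$ in the last $d-1$ coordinates. Together with any point of the other group, they then span a simplex of volume of order $L^d$ inside a ball of radius of order $L$. The constants here do not depend on small $\eta$. If $S$ contains such a simplex, every $f\in\mathcal P_S$ satisfies $|f(y)|\le C_0t/L$.

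Every $h$-set disjoint from $Q$ contains such a simplex. It meets both groups, and if it has fewer than $d$ points of $A_2$, it omits fewer than $d$ points of $A_1$.

It remains to treat sets meeting $Q$. The uniform laws of the group points have densities at most $Ct$ and supports of diameter at most $Ct$. So, with conditional probability $1-O(1/t)$, each group point is at distance at least $t^{-d-1}$ from the hyperplane through any $d$ others. Every $S$ contains $d+1$ group points, so every $f\in\mathcal P_S$ has gradient of norm at most $(d+1)t^{d+1}$. If $S$ meets $Q$, this gives $|f(y)|\le d+2$.

Thus $N(y)\le C_0/\epsilon$, and $|\psi_j|\le\eta\epsilon$ on $A_j\cup Q$. Lemma 4 gives $\|T_n\|\ge t/2$. In (5), the choices $L=t/10$, $\sqrt t$ and $1$ give the exponents $\nu s$, $(\nu+1)s/2$ and $2s$, each up to $C(d,k,\nu)$. ∎

**Proof of Theorem 2.** Let $\kappa$ denote the right side of (1).

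*Step 1: three configurations.* We show that $P(\|T_n\|\ge ct)\ge ct^{-\kappa}$. We use the following consequence of Fubini's theorem. Let $a$ range over a fixed ball, and suppose each set $\mathcal E_a$ has volume at least $V$. If each configuration belongs to $\mathcal E_a$ only for a set of $a$ of volume at most $v$, then $\bigcup_a\mathcal E_a$ has volume at least $cV/v$.

(A) Put $m$ points in the unit ball. Write the other $s+d\ge h$ points as $t(\mathbf e_d+\eta U_i)$, with $U_i\in[0,1]^d$. The minorizing mass is at least $ct^{-\nu(s+d)}$. With conditional probability at least $1/2$, any $d+1$ of the $U_i$ span a simplex of volume at least $c_0$, and so do the projections along $\mathbf e_d$ of any $d$ of them.

Express $f\in\mathcal P_S$ as $a+b'U$ in the coordinate $U$. If $S$ contains $d+1$ distant points, then $|a|\le C_0$. Otherwise it contains $d$ distant points and a point of the unit ball. The row $(1,U)$ of the latter, multiplied by $\eta$, is $(\eta,-\mathbf e_d+O(1/t))$. The resulting $d+1$ rows are bounded and have determinant bounded away from zero, so again $|a|\le C_0$. Thus $N(t\mathbf e_d)\le C_0$. Lemma 4 applies with $\epsilon=1$ and $\psi_1=1-x_d/t$.

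(B) Measure lengths in units of $\sqrt t$, and let $\epsilon=t^{-1/2}$. Call $m$ indices *near* and the other $s+d$ *far*. Choose a set $S_0$ of $h$ far indices and disjoint $d$-sets $J_1,J_2\subset S_0$.

Consider configurations with near points $P_i\in[0,\eta\epsilon]^d$ and far points $P_i\in[-2,2]^2\times[0,1]^{d-2}$, subject to
$$|1-P_{i1}-P_{i2}|\le\eta\epsilon\quad(i\in S_0),\qquad |P_{ij}|\le\eta\epsilon\quad(i\in J_j,\ j=1,2).$$
Their volume is at least $c\epsilon^{dm+h+2d}$. Let $\mathcal E$ be the subset on which:

- some $d$ of the vectors $P_i$, $i\in J_1\cup J_2$, have determinant at least $c_0$ in absolute value;
- $\max_{i\in S}|f(P_i)|\ge c_0|\partial f/\partial x_d|$ for every $h$-set $S$ and every affine $f$.

For small $c_0$, the set $\mathcal E$ has at least half of the volume. For the first property, take $d-1$ points of $J_1$ and one of $J_2$. For the second, choose $d+1$ indices of $S$, at most one of them near. Choose a unit vector $(\zeta_i)$ on these indices that is orthogonal to the constant vector and to the first $d-1$ coordinate columns. Then
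$$\sum_i\zeta_if(P_i)=\frac{\partial f}{\partial x_d}\sum_i\zeta_iP_{id}.$$
Since $\sum\zeta_i=0$, some far index has $|\zeta_i|$ bounded below. Since $d\ge3$, its coordinate $P_{id}$ is uniform on $[0,1]$ given all the others. So $\sum\zeta_iP_{id}$ has bounded density, and a union bound gives the property.

Now put $X_i=\pi(P_i)$, where $\pi(P)=P/(1+\epsilon P_d)$, and let $y=\mathbf e_d/\epsilon$. For affine $f$, the function $(1+\epsilon P_d)f(\pi(P))$ is affine in $P$, with last coefficient $\epsilon f(y)$. Hence $N(y)\le C_0/\epsilon$. Lemma 4 applies to the functions $x_1$, $x_2$ and $1-x_1-x_2-\epsilon x_d$. It shows that the last coordinate of $T_n$ is at least $t/2$ in the original units.

Since $N$ is affine invariant, the same conclusion holds whenever $gX^n\in\pi\mathcal E$, where
$$gx=(a_1'x,a_2'x,x_3,\dots,x_d)$$
and $(a_1,a_2)$ is near $(\mathbf e_1,\mathbf e_2)$. For given $X^n$, the values $a_j'X_i$ on $J_1\cup J_2$ are then prescribed up to $O(\epsilon)$. By the first property, so is $(a_1,a_2)\in\mathbb R^{2d}$. The union over $g$ therefore has volume at least $c\epsilon^{dm+h}$. On this union the joint density, in the present units, is at least $c\epsilon^{-dm}\epsilon^{\nu(s+d)}$. Its probability is at least $ct^{-(\nu(s+d)+h)/2}$.

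(C) With probability at least $ct^{-\nu q}$, there are $q$ specified points within a small multiple of $t$ of $t\mathbf e_{d-q+1},\dots,t\mathbf e_d$. Condition on them. A linear change of coordinates close to the identity makes them equal to these vectors. Put
$$\chi=1-\frac1t\sum_{l>d-q}x_l,\qquad \psi_1=a_0\chi+\sum_{l=1}^{d-q}a_lx_l,\qquad \psi_2=\chi-\psi_1,$$
where $a\in\mathbb R^{d-q+1}$ is near $(0,1,0,\dots,0)$. Both $\psi_1$ and $\psi_2$ vanish at the $q$ points.

Divide the other points into groups $A_1,A_2$ of size $s$. Let $\mathcal E_a$ require $|\psi_j|\le\eta/t$ and $(x_2,\dots,x_d)\in[0,1]^{d-1}$ on $A_j$. Let it also require that any $d$ points of one group and one point of the other span a simplex of volume at least $c_0$. As in the proof of Theorem 1, $\mathcal E_a$ has volume at least $ct^{-2s}$.

Every $h$-set contains either the sample point $t\mathbf e_d$ or such a simplex. So $N(t\mathbf e_d)\le C_0t$, and Lemma 4 gives $\|T_n\|\ge ct$. A configuration determines $\psi_1$ up to $O(1/t)$ at the vertices of such a simplex, and hence determines $a$ up to $O(1/t)$. The total probability is at least
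$$ct^{-\nu q-2s+(d-q+1)}=ct^{-(n-d-1+\nu q)} .$$

*Step 2: reduction to cells.* We turn to the upper bound and write $N$ for $N_*$. Outside an event of probability $O(t^{-\kappa})$, all norms $\|X_i\|$ are at most $t^C$, and each point is at distance at least $t^{-C}$ from the hyperplane through any $d$ others. The quantities
$$N,\quad R,\quad D,\quad \rho_i=\min(\|X_i\|_+,R),$$
and also $N_0,H,\beta_j$ when $N\ge8$, then lie between fixed powers of $t$.

Split the remaining part of $\{\|T_n\|>t\}$ into *cells* by fixing these quantities up to factors of two, together with the ranks and all index sets. There are at most $(\log t)^C$ cells. It suffices to bound the probability $P$ of each by $Ct^{-\kappa}$. We use the same letters for the fixed values, so previous inequalities hold up to constants.

Put $\lambda=R/D$. From the definitions,
$$\prod_i\rho_i^{-\nu}\le C\lambda^{\nu(d-1)}R^{-\nu(s+d)},\qquad (NR)^{-\kappa}\le Ct^{-\kappa}(\lambda/\varphi)^{-\kappa},\tag{6}$$
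and $\varphi\le C\lambda$. The first bound uses only the points of rank above $m$.

*Step 3: cells controlled by $f_0$ alone.* Use (3) with $M=\infty$. If $N\ge8$, condition on all $G_i$ and on the defining points of $f_0$. The other $m-1$ points of $S_0$ contribute $C/N$ each through $w_i$. Next, replace $e$ in Lemma 3 by a member of a $(1/\varphi)$-net of size $C\varphi^{d-1}$. The $s+1$ points of highest rank then contribute $C/\varphi$ each through $G_i$. Therefore
$$P\le C\lambda^{\nu(d-1)}\varphi^{-(s+2-d)}R^{-\nu(s+d)}N^{-(m-1)} .$$
This also holds for $N<8$. By (6), $P\le Ct^{-\kappa}$ for large $n$, provided that
$$R^{-\nu(s+d)}N^{-(m-1)}\le C(NR)^{-\kappa}.\tag{7}$$

Inequality (7) holds if $N<8$. It holds for all $N$ if $\nu<1$ and $n$ is large, since then $m-1\ge\nu(s+d)\ge\kappa$.

For $\nu\ge1$, let $\Delta=(\nu(s+d)-h)/2$. Since $q<d$, we have $\Delta\ge1/2$. Also $\nu(s+d)-\kappa\ge\Delta$ and $\kappa-m+1\le\Delta+d+1$. Hence (7) holds if $R\ge N^A$, where $A=2d+3$. From now on we may assume
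$$\nu\ge1,\qquad N\ge8,\qquad R<N^A .$$

*Step 4: nets.* Use (3) with $M=R$, and put $\ell_j=\max(1,R\beta_j)$. Choose $\tilde u_j$ successively from a $(1/\ell_j)$-net of the unit sphere orthogonal to its predecessors. Since the $\ell_j$ are nonincreasing, we can arrange $\|\tilde u_j-u_j\|\le C/\ell_j$.

By Lemma 2(ii), $|\tilde u_j'\xi|\le C\ell_j/(NR)$. Round these coordinates to obtain $\tilde\xi$ with $\|\tilde\xi-\xi\|\le c/(N_0R)$. By Lemma 2(iii), $\|\tilde\xi\|$ is comparable to $1/H$. The number of choices of $(\tilde u_1,\dots,\tilde u_d,\tilde\xi)$ is at most
$$C(N_0/N)^d\prod_{j=1}^d\ell_j^{\,d+1-j}.\tag{8}$$

Fix one choice, and define columns $Y_0,\dots,Y_d$ by
$$Y_{i0}=w_i+\tilde\xi'G_i,\qquad Y_{ij}=\tilde u_j'G_i .$$
Since $\|G_i\|\le2R$, the rounding changes $w_if_j(X_i)$ by $O(1)$. Put $\epsilon_j=R/\ell_j$. Lemma 2(i) gives:

(a) $|Y_{i0}|\le C/N_0$ for $i\in S_0$;

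(b) for $j\ge1$, the restriction of $Y_j$ to $S_j$ is within $C\epsilon_j$ of the span $E_j$ of the restrictions of $Y_0,\dots,Y_{j-1}$.

When $\ell_j=1$, (b) is trivial.

*Step 5: exposing the columns.* Put
$$\lambda_0=\max(1,R/H),\qquad \lambda_2=\max(1,\beta_2),\qquad \Lambda=\lambda\lambda_0\lambda_2,$$
$$\tau=\min(D,H),\qquad \tau_i=\min(\rho_i,\tau),\qquad \underline\tau=\min(1,H).$$
Then $\tau\ge R/\Lambda$ and $\tau_i\ge\underline\tau$.

On the cell, the law of $(w_i,G_i)$ is at most $C\rho_i^{-\nu}$ times the uniform law on the product of $(0,2]$ and a cube of side $C\rho_i$. We align this cube with the $\tilde u_j$. By Lemma 2(iv), the term $w^{\nu-1}$ in (3) supplies, for $q$ points, a further factor $C[\lambda_2\min(1,R/N)]^{\nu-1}$ each.

Divide the $i$th cube into equal subcubes of side comparable to $\tau_i$, and condition on the subcubes. Since $\tau_i\le H$, the variable $Y_{i0}$ now ranges over an interval of bounded length. The map $(w_i,G_i)\mapsto(Y_{i0},\dots,Y_{id})$ preserves volume. At the cost of a constant, we may therefore treat all $Y_{ij}$ as independent and uniform on intervals. These have length of order $1$ for $j=0$ and of order $\tau_i$ for $j\ge1$. Condition (a) then has probability at most $CN_0^{-h}$.

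For (b), condition on the earlier columns. The set $S_j$ contains $d$ points of rank above $m$, and for these $\tau_i$ is comparable to $\tau$. Let $i_0$ be another index of $S_j$. We claim that the part of $E_j$ within $C\epsilon_j$ of the range of $Y_j|_{S_j}$ can be covered by
$$C\lambda_0^{\,j}(1+\tau/\epsilon_j)^{j-1}(1+\tau_{i_0}/\epsilon_j)\tag{9}$$
cubes of side $\epsilon_j$.

If $\tau_{i_0}\ge c\tau$, this follows from $\dim E_j\le j$. Otherwise $\rho_{i_0}$ is a small multiple of both $H$ and $R$, so that $Y_{i_00}\ge1/2$ on the cell. Also $|Y_{i0}|\le C\lambda_0$ for all $i$. Write the difference of two points of the set to be covered as $aY_0+z$, with $z_{i_0}=0$. Then
$$|a|\le C(\tau_{i_0}+\epsilon_j),\qquad \|z\|\le C\lambda_0(\tau+\epsilon_j),$$
and $z$ lies in a space of dimension at most $j-1$. Nets of mesh $\epsilon_j/\lambda_0$ for $a$ and $\epsilon_j$ for $z$ give (9).

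The $C\epsilon_j$-neighborhood of each covering cube has probability at most $C\prod_{i\in S_j}(1+\tau_i/\epsilon_j)^{-1}$. So (b) has conditional probability at most
$$C\Lambda^{d+1}\ell_j^{-(d+1-j)}(1+\underline\tau\beta_j)^{-(m-1)} .$$
The powers of $\ell_j$ cancel those in (8), and $(N_0/N)^dN_0^{-h}\le CN^{-h}$. Put
$$B=R^{-\nu(s+d)}N^{-h}\min(1,R/N)^{m-1+(\nu-1)q},\qquad C_1=d(d+1+\nu).$$
Lemma 2(ii) gives $\underline\tau\beta_1\ge cN/H_+$, where $H_+=\max(1,H)$. Using (6), we obtain
$$P\le C\Lambda^{C_1}B\,\Pi\,\theta^{m-1}(1+\underline\tau\beta_2)^{-(m-1)},\qquad \theta=\frac{\min(1,H_+/N)}{\min(1,R/N)}\le C.\tag{10}$$
Here $\Pi$ is the product of two factors not yet used. One is $\prod\rho_i^{-\nu}$ over the $m$ lowest ranks. The other is the proportion of choices of subcubes compatible with the cell, maximized over the nets.

*Step 6: absorbing $\Lambda$.* We bound $\Pi$ in two ways. First, the subcubes have sides at most $CD\le CR/\varphi$. So Lemma 3 and the net for $e$ give
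$$\Pi\le C\varphi^{-(s+2-d)}.\tag{11}$$

Second, for $i\in S_0$, condition (a) confines $G_i$ to a fixed slab of width $CH$. This leaves a proportion at most $CH/\rho_i$ of its subcubes. A point of $S_0$ of rank at least $h$ therefore contributes $C/\lambda_0$. A point of $S_0$ of rank at most $m$ has $\rho_i\ge cH_+$, and contributes $CH\rho_i^{-\nu-1}\le C\min(H,1/H)$. At least $m-1$ points of $S_0$ are of these two kinds. Hence
$$\Pi\le C\delta^{m-1},\qquad \delta=\max\{1/\lambda_0,\min(H,1/H)\}.\tag{12}$$

We have $\delta\theta\le C\lambda_0^{-1/A}$. This is clear if $\delta=1/\lambda_0$. Otherwise, $R<N^A$ gives $\theta\le H_+/\min(N,R)\le H_+R^{-1/A}$, so that
$$\delta\theta\le\underline\tau R^{-1/A}\le\lambda_0^{-1/A}.$$

Next, $B\le(NR)^{-\kappa}$. It again suffices to check the rays $N=1$, $N=R$ and $R=1$, and these give precisely the three entries of (1). Insert (11) and (12) separately in (10), take the geometric mean, and use (6). This yields
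$$P\le Ct^{-\kappa}\Lambda^{C_1}(\lambda/\varphi)^{-\kappa}\,\varphi^{-(s+2-d)/2}\,\lambda_0^{-(m-1)/(2A)}\,(1+\underline\tau\beta_2)^{-(m-1)} .$$
Finally, $1/\underline\tau\le\lambda_0$, so
$$\Lambda\le(\lambda/\varphi)\,\varphi\,\lambda_0^2\,(1+\underline\tau\beta_2).$$
The exponent $C_1$ does not depend on $n$, whereas $\kappa$, $s$ and $m$ tend to infinity with $n$. For $n\ge n_0(d,\nu)$ we conclude that $P\le Ct^{-\kappa}$. Summing over the cells completes the proof. ∎

## References

1. Jurečková J. Tail-behavior of location estimators. *Ann Statist*, **9**: 578–585 (1981)
2. He X, Jurečková J, Koenker R, Portnoy S. Tail behavior of regression estimators and their breakdown points. *Econometrica*, **58**: 1195–1214 (1990)
3. Zuo Y. Finite sample tail behavior of multivariate location estimators. *J Multivariate Anal*, **85**: 91–105 (2003)
4. Tyler D E. Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann Statist*, **22**: 1024–1044 (1994)
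5. Adrover J, Yohai V. Projection estimates of multivariate location. *Ann Statist*, **30**: 1760–1781 (2002)
6. Zuo Y. Projection-based depth functions and associated medians. *Ann Statist*, **31**: 1460–1490 (2003)
7. Zuo Y J, Lai S Y. On a robust and efficient maximum depth estimator. *Sci China Ser A*, **52**(6) (2009), DOI: 10.1007/s11425-009-0064-0
8. Depersin J, Lecué G. On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. arXiv:2101.09117 (2021)
9. Rousseeuw P J. Discussion of "Breakdown and groups" by P. L. Davies and U. Gather. *Ann Statist*, **33**: 1004–1009 (2005)
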